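\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\bx}{\mathbf x}
\newcommand{\bH}{\mathbf H}
\newcommand{\bR}{\mathbf R}
\newcommand{\bP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\btheta}{\bm\theta}
\newcommand{\Hc}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Inadmissibility of the most powerful invariant fusion of three or more Gaussian sensors with unknown noise variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study joint detection with $K$ independent sensors, each described by a Gaussian linear model with its own unknown noise variance. For $K\ge3$ we prove that the most powerful invariant fusion rule, designed for any positive signal-to-noise ratios and any false alarm probability in $(0,1)$, is inadmissible. Another detector has exactly the same constant false alarm rate and strictly higher detection probability at every nonzero signal and all noise variances. For $K\le2$, with at least two residual degrees of freedom per sensor, every rule that is admissible among invariant rules is admissible among all detectors. The inadmissibility proof rests on a continuation of the decision boundary to the complex domain.
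\end{abstract}

\section{Introduction}

The subject of this paper is optimal joint detection when every sensor has its own unknown noise level. The standard architecture normalizes each record by its energy and fuses the resulting $F$ statistics. This guarantees a constant false alarm rate (CFAR), and it is also how independent $t$ and $F$ tests are combined in statistics. Oreshkin and Turkina~\cite{OT} derived the generalized likelihood ratio test (GLRT) for two such sensors, studied its exact distributions, and noted that the architecture carries over to more sensors. Marden and Perlman~\cite{MP} and Marden~\cite{Marden} determined which rules are admissible among those based on the $F$ statistics. We ask whether the architecture itself loses anything: can its best rules be beaten by using the discarded energies?

The logarithms of the $K$ variances form a location parameter, so the question is related to Stein's phenomenon~\cite{Stein}. Lehmann and Stein~\cite{LS} and Brown and Fox~\cite{BF} gave conditions for the admissibility of best invariant and invariant Bayes tests in one and two dimensions. Portnoy and Stein~\cite{PS} showed by example that admissibility can fail in three. The dimension alone does not decide our question, because a competitor must do at least as well at \emph{every} vector of signal-to-noise ratios (SNRs). Indeed, the methods of~\cite{Birnbaum,KS} show that the GLRT is admissible for every $K$.

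We make three contributions. (i) With three or more sensors, the most powerful invariant rule for any positive design SNRs and any nontrivial level is strictly dominated, on the whole alternative, by a CFAR detector. (ii) With at most two sensors, each having at least two residual degrees of freedom, every rule admissible among invariant rules is admissible. (iii) We give a complex-analytic method for turning an improvement at one alternative into an improvement at all of them. To our knowledge, (i) provides the first examples of tests in the class of~\cite{MP} that are inadmissible in the underlying normal model.

Section~\ref{sec:problem} sets out the model and Section~\ref{sec:rules} reviews the invariant fusion rules. The main theorems are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:disc}. Section~\ref{sec:concl} closes the paper, and the appendices contain the complete proofs.

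\section{Problem Statement}\label{sec:problem}

Sensor $i=1,\dots,K$ records
\[
\bx_i=\bH_i\btheta_i+\bm\xi_i\in\mathbb R^{N_i},\qquad \bm\xi_i\sim\mathcal N(0,\sigma_i^2\bR_i).
\]
The noises are independent. The matrix $\bR_i$ is known and positive definite, and $\bH_i$ is known and has full column rank $d_i$, with $1\le d_i<N_i$. The variances $\sigma_i^2>0$ are unknown and unrelated. We test $\Hc_0:\btheta=0$ against $\Hc_1:\btheta\ne0$, where $\btheta=(\btheta_1,\dots,\btheta_K)$.

Put $a_i=N_i/2$, $b_i=d_i/2$ and $m_i=a_i-b_i$, and let $\bP_i$ be the orthogonal projection onto the range of $\bR_i^{-1/2}\bH_i$. The energy, the fraction of it in the signal subspace, and the SNR are
\[
T_i=\tfrac12\|\bR_i^{-1/2}\bx_i\|^2,\qquad
B_i=\frac{\|\bP_i\bR_i^{-1/2}\bx_i\|^2}{2T_i},\qquad
\lambda_i=\frac{\|\bR_i^{-1/2}\bH_i\btheta_i\|^2}{2\sigma_i^2}.
\]
Write $\tau_i=\sigma_i^{-2}$ and let $P_0$ be the product of the laws $\mathrm{Beta}(b_i,m_i)$. By the formula for the noncentral chi-square density, $(B,T)$ has the law
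\begin{equation}\label{eq:law}
\prod_i\Big[e^{-\lambda_i}\,{}_0F_1(b_i;\lambda_i\tau_iT_iB_i)\,
\frac{\tau_i^{a_i}T_i^{a_i-1}e^{-\tau_iT_i}}{\Gamma(a_i)}\Big]\,dT\,P_0(dB).
\end{equation}

A test is a measurable function of the records with values in $[0,1]$, giving the probability of deciding $\Hc_1$. A test $\psi$ is \emph{as good as} $\phi$ if, for all $\sigma$,
\[
\E_{0,\sigma}\psi\le\E_{0,\sigma}\phi\quad\text{and}\quad
\E_{\btheta,\sigma}\psi\ge\E_{\btheta,\sigma}\phi\ \text{ for all }\btheta\ne0.
\]
It \emph{dominates} $\phi$ if one of these inequalities is also strict. A test that no test dominates is \emph{admissible}. For vectors, $|\cdot|$ is the $\ell^1$ norm and $\|\cdot\|$ the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line.

\section{Invariant fusion rules}\label{sec:rules}

The problem is unchanged when each whitened record is rescaled and transformed orthogonally within the signal subspace and its complement. The invariant tests are the functions of $B$, or equivalently of the $K$ individual $F$ statistics. By~\eqref{eq:law}, the density of $B$ with respect to $P_0$ is $e^{-|\lambda|}F_\lambda(B)$, where
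\[
F_\lambda(z)=\prod_i f_i(\lambda_iz_i),\qquad
f_i(z)={}_1F_1(a_i;b_i;z)=\sum_{j\ge0}\frac{(a_i)_j}{(b_i)_j}\frac{z^j}{j!}.
\]
For a design SNR $\lambda^*\neq0$ and a level $\alpha\in(0,1)$, the most powerful invariant (MPI) rule is therefore
\begin{equation}\label{eq:mpi}
\phi^*=1\{F_{\lambda^*}(B)>\gamma\},\qquad P_0(F_{\lambda^*}>\gamma)=\alpha .
\end{equation}
By uniqueness in the Neyman--Pearson lemma, it is admissible among invariant tests.

The GLRT of~\cite{OT} thresholds $\prod_i(1-B_i)^{-a_i}$. Its acceptance region is convex and is a lower set, meaning that it is preserved when coordinates decrease. For comparison with our results we record what the classical arguments of Birnbaum~\cite{Birnbaum} and Kiefer and Schwartz~\cite{KS} give for such rules. The proof is in Appendix~\ref{app:avg}.

\begin{prop}\label{prop:convex}
For every $K$, a test that accepts exactly when $B$ lies in a closed convex lower subset of $[0,1]^K$ is admissible.
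\end{prop}

\section{Admissibility of the fusion rules}\label{sec:main}

\subsection{Three or more sensors}

\begin{thm}\label{thm:three}
Let $K\ge3$, let all $\lambda_i^*$ be positive, and let $\alpha\in(0,1)$. There are a nonrandomized test $\psi(B,T)$ and a constant $c>0$ such that, for all $\btheta$ and $\sigma$,
\begin{equation}\label{eq:gain}
\E_{0,\sigma}\psi=\alpha,\qquad
\E_{\btheta,\sigma}\psi-\E_{\btheta,\sigma}\phi^*\ \ge\
\frac{c\,|\lambda|\,e^{-|\lambda|}}{1+\sum_{i=1}^3(\log\sigma_i)^2}.
\end{equation}
Given any open set $O\subset(0,1)^K$ that meets the surface $\{F_{\lambda^*}=\gamma\}$, the test $\psi$ can be chosen to agree with $\phi^*$ whenever $B\notin O$.
\end{thm}

\begin{proof}
Appendix~\ref{app:three} carries out four steps: 1) for one sensor, combine the complex roots of $f_i=\text{const}$ into a nonnegative function of the SNR that vanishes only at $0$ and $\lambda_i^*$; 2) join these roots to the real decision boundary inside its complexification; 3) deduce that there are real displacements of the boundary whose first-order effect on the power is positive except at $0$ and $\lambda^*$; 4) let the displacements vary slowly with $\log T$, which produces a gain at $\lambda^*$ as well.
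\end{proof}

\subsection{At most two sensors}

\begin{thm}\label{thm:two}
Let $K\le2$ and $N_i-d_i\ge2$ for each $i$. If an invariant test $\phi$ is admissible among invariant tests, then every test as good as $\phi$ equals $\phi$ almost everywhere. In particular, $\phi$ is admissible.
\end{thm}

\begin{proof}
Appendix~\ref{app:two} carries out three steps: 1) represent $\phi$ as a limit of invariant Bayes rules; 2) average the power of a competitor over increasingly diffuse variances; 3) bound the contribution of a thin layer around the decision boundary.
\end{proof}

\begin{cor}
Let $K$ be arbitrary, $N_i-d_i\ge2$ for each $i$, $\lambda^*\ne0$ and $\alpha\in(0,1)$. The MPI rule~\eqref{eq:mpi} is admissible if and only if at most two coordinates of $\lambda^*$ are positive.
\end{cor}

\begin{proof}
The rule uses only the sensors with $\lambda_i^*>0$. If there are at least three, apply Theorem~\ref{thm:three} to them. Otherwise let $\psi$ be as good as $\phi^*$, and integrate out the unused records under noise only with $\sigma_i=1$. By Theorem~\ref{thm:two} the result equals $\phi^*$ almost everywhere. Since $\phi^*$ takes only the values $0$ and $1$, $\psi$ also equals $\phi^*$ almost everywhere.
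\end{proof}

\section{Discussion of Results}\label{sec:disc}

The power of the MPI rule is the natural benchmark for CFAR fusion. Theorem~\ref{thm:three} shows that with three active sensors a single CFAR detector exceeds it at all noise variances, and pays nothing at other SNRs. This happens although the sensors are independent and their variances are unrelated. The improvement is also local. The same modification improves any detector that agrees with $\phi^*$ for $B\in O$, so no admissible detector can follow $\phi^*$ even near one point of its boundary.

Being optimal among invariant rules does not by itself cause this behavior. Give the $\lambda_i$ independent gamma priors with shapes $b_i$, as for isotropic Gaussian signals. The invariant Bayes rule then thresholds $\prod_i(1-t_iB_i)^{-a_i}$ with $0<t_i<1$, and it is admissible for every $K$ by Proposition~\ref{prop:convex}. So are the linear rules that arise from~\eqref{eq:mpi} as $\lambda^*\to0$. Theorem~\ref{thm:three} nevertheless applies to every positive $\lambda^*$, however small.

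Our construction proves existence. We do not evaluate the constant in~\eqref{eq:gain}, and it may be very small. Some decay in $\sigma$ is unavoidable: by the Hunt--Stein theorem, the infimum over $\sigma$ of the gain at $\lambda^*$ must be zero.

\section{Concluding Remarks}\label{sec:concl}

For Gaussian linear sensors with at least two residual degrees of freedom each, admissibility among invariant fusion rules implies admissibility among all detectors exactly when $K\le2$. In this sense the bimodal case is special. For $K\ge3$ the implication fails for every nontrivial MPI rule with positive design SNRs, while the GLRT remains admissible. We leave open the largest attainable gain, the description of all admissible invariant rules for $K\ge3$, and Theorem~\ref{thm:two} for sensors with one residual degree of freedom.

\appendix

\section{Useful formulae}

\subsection{Kummer's function}

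We drop the sensor index. Thus $b$ and $m$ are positive multiples of $1/2$, and $a=b+m\ge1$. Put $f_\pm={}_1F_1(a\pm1;b;\cdot)$. From~\cite[\S\S13.2, 13.3, 13.7]{DLMF} we take the transformation $f(z)=e^z{}_1F_1(-m;b;-z)$ and the formulae
\begin{gather}
zf'=(z+m)f-mf_-=a(f_+-f),\label{eq:contig}\\
f(z)=e^zz^mA_1(z)+z^{-a}A_2(z)\qquad(\im z\ge0,\ |z|\ge1).\label{eq:asym}
\end{gather}
Here $A_1,A_2$ are holomorphic and bounded, and $A_1\to\Gamma(b)/\Gamma(a)$ at infinity. If $a>1$, then \eqref{eq:asym} holds for $f_-$ with $a-1,m-1$ in place of $a,m$. If $a=1$, then $f_-\equiv1$. The power series and~\eqref{eq:asym} give
\begin{equation}\label{eq:growth}
f(x)\ge e^x\quad(x\ge0),\qquad |f(z)|\le C(1+|z|)^me^{\max(\re z,0)} .
\end{equation}
If $z\to\infty$ with $\log|f(z)|$ bounded, then $e^zz^m$ is bounded. Hence, in this limit,
\begin{equation}\label{eq:far}
\re z\to-\infty,\qquad f_-(z)\to0\ \text{ if }a>1,\qquad f'(z)/f(z)\to1 .
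\end{equation}

For $x\ge0$ let $p_x(j)$ be the probability distribution proportional to the terms of the series $f(x)$. By~\eqref{eq:law}, given $\lambda B=x$, the variable $\tau T$ is a $p_x$-mixture of $\mathrm{Gamma}(a+j)$ laws. The mean of $p_x$ and the conditional mean of $W=\log(\tau T)$ are
\[
\kappa(x)=\frac{xf'(x)}{f(x)},\qquad \mu(x)=\frac{\Gamma'(a)}{\Gamma(a)}+\frac{\partial_af(x)}{f(x)} .
\]
Both extend meromorphically to $\mathbb C$. Using~\eqref{eq:contig}, Jensen's inequality and $|W|\le e^W+2e^{-W/2}$, we get
\begin{equation}\label{eq:kmu}
x\le\kappa(x)\le x+m,\qquad \mu(x)\le\log(a+x+m),\qquad \E(|W|\mid x)\le C(1+x).
\end{equation}
Also $\mu(x)\to\infty$ as $x\to\infty$, since $p_x(j)\to0$ for each $j$.

\begin{lem}\label{lem:f}
(i) $\log f$ is strictly concave on $[0,\infty)$. (ii) $|f|\le1$ on $(-\infty,0]$. (iii) $|f(z)|\ge f(\re z)$ if $\re z\ge0$. (iv) $f$ has a simple zero with negative real part.
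\end{lem}

\begin{proof}
(i) We have $f'(x)/f(x)=\sum_jp_x(j)(a+j)/(b+j)$. The ratio $(a+j)/(b+j)$ strictly decreases in $j$, and $p_x$ has strictly monotone likelihood ratio.

(ii) We have $f(x)=\E\,{}_0F_1(b;xG)$ with $G\sim\mathrm{Gamma}(a)$. Moreover ${}_0F_1(b;-t^2/4)$ is the characteristic function of a coordinate of a uniform point on the unit sphere of $\mathbb R^{2b}$.

(iii) Let $x=\re z$. We prove by induction on $m$ that $|f(z)|\ge f(x)$ and $|(f_-/f)(z)|\le (f_-/f)(x)$. For $m=1$ this is clear, because $f=e^z(1+z/b)$ and $f_-=e^z$. For $m=1/2$, Kummer's transformation gives
\[
e^{-z}f(z)=1+\frac1{2b}\E\frac{1-e^{-zV}}{V},\qquad e^{-z}f_-(z)=\E e^{-zV'},
\]
with $V\sim\mathrm{Beta}(\frac12,b+\frac12)$ and $V'\sim\mathrm{Beta}(\frac12,b-\frac12)$, where $V'=1$ if $b=\frac12$. The real part of the first expression is at least its value at $x$. The modulus of the second is at most its value at $x$. This proves both claims. Finally, \eqref{eq:contig} gives $af_+/f=z+a+m-mf_-/f$. The induction hypothesis thus implies $\re(f_+/f)(z)\ge(f_+/f)(x)$, which yields both claims for $m+1$.

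(iv) A zero-free entire function of exponential type has an affine logarithm, so $f$ has a zero by (i). Its real part is negative by (iii). It is simple because $f$ solves a second-order linear differential equation that is regular away from $0$.
\end{proof}

\subsection{Averaging over the noise variances}\label{app:avg}

Let $\psi$ be as good as a nonrandomized invariant test $\phi$. Averaging $\psi$ over the orthogonal transformations of Section~\ref{sec:rules} gives a test $\bar\psi(B,T)$ that is also as good as $\phi$. Put $h=\bar\psi-\phi$. Then $h\ge0$ where $\phi=0$ and $h\le0$ where $\phi=1$. If $h=0$ almost everywhere, then $\psi=\phi$ almost everywhere. For $0<s_i<a_i$ define
\[
h_s(B)=\int h(B,T)\prod_iT_i^{s_i-1}e^{-T_i}\,dT,\qquad
F_\lambda^{(s)}(B)=\prod_i{}_1F_1(a_i-s_i;b_i;\lambda_iB_i).
\]
We claim that
\begin{equation}\label{eq:ks}
\int h_s\,dP_0=0,\qquad \int h_sF^{(s)}_\lambda\,dP_0\ge0\quad\text{for all }\lambda\ge0 .
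\end{equation}
Indeed, $\E h\ge0$ under $\Hc_1$, and hence $\E h=0$ under $\Hc_0$ by continuity. Following~\cite{KS}, take $\tau_i=1+\eta_i$ and SNRs $\lambda_i\eta_i/(1+\eta_i)$ in~\eqref{eq:law}. Drop the positive factors that do not involve $(B,T)$ and integrate against $\prod_i\eta_i^{a_i-s_i-1}d\eta_i/\Gamma(a_i-s_i)$ over $(0,\infty)^K$. The integrals converge absolutely, and termwise integration gives~\eqref{eq:ks}.

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Let $A$ be the acceptance region. Take $s_i=m_i$, so that $F_\lambda^{(s)}(B)=e^{\lambda\cdot B}$. Suppose that $h_s<0$ on a set of positive measure outside $A$. By separation there are $w\ge0$ and $t>\sup_Aw\cdot B$ such that this set meets $\{w\cdot B>t\}$ in positive measure. Then $\int h_se^{r(w\cdot B-t)}dP_0\to-\infty$ as $r\to\infty$, contrary to~\eqref{eq:ks}. So $h_s\ge0$ almost everywhere. Its integral is zero, and the sign of $h$ is determined by $B$, so $h=0$ almost everywhere.
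\end{proof}

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

\subsection{A positive combination of complex roots}

In this subsection the sensor index is again dropped.

\begin{lem}\label{lem:peak}
Fix $x>0$. There are finitely many complex roots $z_k$ of $f(z)=f(x)$ and complex numbers $\nu_k$ such that
\[
D(\rho)=f(\rho x)-\re\sum_k\nu_kf(\rho z_k)
\]
satisfies $D(0)=D(1)=D'(1)=0$, $D''(1)>0$, and $D>0$ on $(0,\infty)\setminus\{1\}$. Moreover $D'(0)\ge0$, with strict inequality if $a>1$.
\end{lem}

\begin{proof}
\emph{The weight.} We first find a probability density $\chi\in C_c^\infty(0,\infty)$ such that
\begin{equation}\label{eq:chi}
D_0(s):=\int\big(1-\re f(2\pi\ii st)\big)\chi(t)\,dt\ge c\min(s^2,1)\qquad(s\ge0).
\end{equation}
Let $V\sim\mathrm{Beta}(b,m)$, and let $V'$ be independent of $V$ with a smooth density supported in $[1,2]$. The power series shows that $\E f(Vz)=e^z$. For the density $\bar\chi$ of $VV'$, the integral in~\eqref{eq:chi} is therefore $1-\E\cos(2\pi sV')$, which obeys the bound.

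The density $\bar\chi$ is smooth on $(0,\infty)$, vanishes beyond $2$, and near $0$ is $t^{b-1}$ times a smooth function. A smooth dyadic partition gives $\bar\chi(t)=\sum_{l\ge0}2^{l(1-b)}\chi_l(2^lt)$. Here the $\chi_l\ge0$ have a common compact support in $(0,\infty)$ and uniformly bounded derivatives of each order. For each $\chi_l$ the integral in~\eqref{eq:chi} has modulus at most $C\min(s^2,1)$. This follows from Taylor's formula for bounded $s$, and from~\eqref{eq:asym} and repeated integration by parts for large $s$. So the terms with $l>l_0$ contribute at most $C2^{-l_0b}\min(s^2,1)$. Deleting them for large $l_0$ and renormalizing gives $\chi$.

\emph{The roots.} By~\eqref{eq:asym}, a large $z$ in the upper half-plane satisfies $f(z)=f(x)$ if
\[
z+m\log z+\log A_1(z)-\log\big(f(x)-z^{-a}A_2(z)\big)=2\pi\ii k
\]
with $k$ an integer. The last two logarithms are bounded and holomorphic. For all large complex $k$ with $|\arg k|<\pi/4$, Rouch\'e's theorem on a disc of fixed radius gives a solution
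\[
z_k=2\pi\ii k-m\log k+O(1),
\]
which is holomorphic in $k$. For large $n$, let $\chi_{nk}$, $k\in\mathbb N$, be proportional to $\chi(k/n)$ with sum one, and put $Q_n(\rho)=\sum_k\chi_{nk}f(\rho z_k)$. Then $Q_n(0)=1$ and $Q_n(1)=f(x)$.

By~\eqref{eq:contig} and~\eqref{eq:far}, $Q_n'(1)=f(x)\sum_k\chi_{nk}z_k+O(1)$. Its real part is $O(\log n)$ and its imaginary part is at least $cn$. So there are real $\epsilon_n\to0$ with $\re[(1+\ii\epsilon_n)Q_n'(1)]=xf'(x)$. Take $\nu_k=(1+\ii\epsilon_n)\chi_{nk}$. This gives $D(0)=D(1)=D'(1)=0$.

Write $L[g]=g(x)-\re\sum_k\nu_kg(z_k)$, so that $L[1]=0$. By~\eqref{eq:contig},
\[
0=L[zf']=f(x)L[z]-mL[f_-].
\]
If $a=1$ then $L[f_-]=0$. If $a>1$ then $L[f_-]\to f_-(x)>0$ by~\eqref{eq:far}. As $D'(0)=f'(0)L[z]$, the assertion about $D'(0)$ holds for large $n$.

\emph{Positivity away from $0$ and $1$.} Let $\rho\ge S/n$, with $S$ a large constant. By~\eqref{eq:asym},
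\[
f(\rho z_k)=e^{2\pi\ii\rho k}\,\big[e^{\rho(z_k-2\pi\ii k)}(\rho z_k)^mA_1(\rho z_k)\big]+O((\rho n)^{-a}).
\]
For $k/n$ in a fixed complex neighborhood of the support of $\chi$, the bracket is holomorphic in $k$ and bounded by $C^{1+\rho}\rho^mn^{m(1-\rho)}$. Fix an integer $r\ge m+1$. Cauchy's estimates and $r$ summations by parts give
\[
|Q_n(\rho)|\le \frac{C^{1+\rho}\rho^mn^{m(1-\rho)}}{(1+n\operatorname{dist}(\rho,\mathbb Z))^{r}}+\frac CS .
\]
For $S/n\le\rho\le1/2$ the first term is at most $C(\rho n)^{m-r}\le C/S$. For $S/n\le|\rho-1|\le1/2$ it is at most $C/S$, because $n^t\le1+nt$ on $[0,1]$. For $\rho\ge3/2$ it is at most $C^{1+\rho}\rho^mn^{-m\rho/3}$, which tends to zero uniformly. We can thus fix $S$ so that, for all large $n$, $|Q_n|\le1/4$ on these three ranges. There $D>0$.

\emph{Positivity near $0$ and $1$.} Locally uniformly in $s\in\mathbb C$,
\[
Q_n(s/n)\to\int f(2\pi\ii st)\chi(t)\,dt,\qquad
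Q_n(1+s/n)\to f(x)\int e^{2\pi\ii st}\chi(t)\,dt .
\]
Both are limits of Riemann sums. For the second we use $f((1+s/n)z_k)=f(x)e^{2\pi\ii sk/n}+o(1)$, which follows from~\eqref{eq:asym}. Hence, in $C^2[-S,S]$,
\[
D(s/n)\to D_0(s),\qquad D(1+s/n)\to f(x)\int(1-\cos2\pi st)\chi(t)\,dt .
\]
Both limits are positive for $s\ne0$ and have positive second derivative at $0$. Together with $D(0)=D(1)=D'(1)=0$ and $D'(0)\ge0$, this proves the remaining assertions for large $n$.
\end{proof}

\subsection{Continuation of the decision boundary}

Put $x_i=\lambda_i^*B_i$ and $\rho_i=\lambda_i/\lambda_i^*$. Then $F_\lambda(B)=F_\rho(x)$, and the design point is $\rho=\one=(1,\dots,1)$. Let $\mathcal V=\{z\in\mathbb C^K:F_\one(z)=\gamma\}$, and let $\Sigma$ be the set of real points of $\mathcal V$ that correspond to $B\in O$. Each $f_i$ has countably many critical values. We can therefore fix $x^0\in\Sigma$ such that, for each $i$, the number $\gamma_i=f_i(x_i^0)$ is not the modulus of a critical value of $f_i$.

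\begin{lem}\label{lem:path}
Suppose that $f_i(\zeta)=\gamma_i$, and let $z^*$ be $x^0$ with its $i$th coordinate replaced by $\zeta$. Then $x^0$ and $z^*$ are joined by a path of regular points of $\mathcal V$ on which $\re z\le x^0$ coordinatewise.
\end{lem}

\begin{proof}
For each $j$, the set $\{|f_j|=\gamma_j\}$ is a closed one-dimensional submanifold of $\mathbb C$. It lies in $\re z\le x_j^0$ by Lemma~\ref{lem:f}(iii). On it the tangent field $\ii f_j/f_j'$ does not vanish, and is bounded by~\eqref{eq:far}. The trajectory $z_j(t)$ starting from $x_j^0$ thus exists for all real $t$, and $f_j(z_j(t))=\gamma_je^{\ii t}$.

We have $z_j(-t)=\overline{z_j(t)}$. A periodic trajectory would therefore meet the real axis at a second point after half its minimal period. This is impossible by Lemma~\ref{lem:f}(ii) and the monotonicity of $f_j$ on $[0,\infty)$. So the trajectory parametrizes a noncompact component, and $|z_j(t)|\to\infty$.

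Choose a path $\zeta(s)$, $0\le s\le1$, from $x_i^0$ to $\zeta$ in $\re z\le x_i^0$ that avoids the zeros of $f_i$. Let $\Lambda(s)$ be the continuous logarithm of $f_i(\zeta(s))/\gamma_i$ with $\Lambda(0)=0$. Then $\Lambda(1)\in2\pi\ii\mathbb Z$. By inserting loops around the zero of Lemma~\ref{lem:f}(iv), we arrange that $\Lambda(1)=0$. Let $r>\max|\Lambda|$.

Since $K\ge3$, we can pick two further indices $j,k$. By~\eqref{eq:far}, for large $t_0$ the equation $Z'=f_j(Z)/f_j'(Z)$, $Z(0)=z_j(t_0)$, has a holomorphic solution on $|u|<r$ with $|Z'|\le2$ and $\re Z<0$. It satisfies $f_j(Z(u))=\gamma_je^{\ii t_0+u}$.

The path has three parts. First move coordinates $j,k$ along $(z_j(t),z_k(-t))$ for $0\le t\le t_0$. Next move coordinates $i,j$ along $(\zeta(s),Z(-\Lambda(s)))$, which returns coordinate $j$ to $z_j(t_0)$. Finally reverse the first motion. Throughout, $F_\one=\gamma$ and $\partial_jF_\one\ne0$.
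\end{proof}

\begin{lem}\label{lem:indep}
On every nonempty open subset of $\Sigma$, the following functions are linearly independent: the constant $1$; the $\kappa_i(x_i)$ and $\mu_i(x_i)$, $1\le i\le K$; and the products $f_I=\prod_{i\in I}f_i(x_i)$ over nonempty proper subsets $I$ of $\{1,\dots,K\}$.
\end{lem}

\begin{proof}
In the coordinates $u_i=\log f_i(x_i)$, the set $\Sigma$ is open in the hyperplane $\sum u_i=\log\gamma$. A linear relation reads
\[
\sum_ig_i(u_i)=c_0+\sum_Ic_I\exp\Big(\sum_{i\in I}u_i\Big),\qquad g_i(u_i)=t_i\kappa_i(x_i)+t_i'\mu_i(x_i).
\]
Apply $(\partial_i-\partial_j)(\partial_i-\partial_k)$ with $i,j,k$ distinct, and restrict to a segment on which only $u_i,u_j$ vary. This shows that $g_i''$ is a combination of $e^{u_i}$ and $e^{-u_i}$. So, on an interval,
\[
t_i\kappa_i+t_i'\mu_i=c_1+c_2\log f_i+c_3f_i+c_4/f_i .
\]
Differentiate and continue meromorphically. The residue at a zero of $f_i$ gives $c_2=0$. Letting $x_i\to\infty$ and using~\eqref{eq:growth}, \eqref{eq:kmu} and $\mu_i\to\infty$ then gives, in turn, $c_3=0$, $t_i=0$ and $t_i'=0$. The remaining functions are exponentials of distinct linear forms on the hyperplane, so they are independent.
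\end{proof}

\subsection{Displacements of the real boundary}

Near $x^0$ the surface $\Sigma$ is an analytic graph over $v=(x_1,\dots,x_{K-1})$. Let $q$ be the integral of the null density of $x$ in the last coordinate, from $\Sigma$ to $x_K$. Then $(v,q)$ are smooth local coordinates, $P_0$ becomes $dv\,dq$, and $\phi^*=1\{q>0\}$. We write $x(v,q)$ for the inverse map.

Choose $x^\pm\in\Sigma$ in this chart, differing from $x^0$ in every coordinate, whose midpoint in the coordinates $u_i=\log f_i(x_i)$ is $x^0$. By Lemma~\ref{lem:f}(i), $(x^++x^-)/2\ge x^0+5\delta\one$ for some $\delta>0$. Take disjoint small balls $U,U^+,U^-$ around the $v$-coordinates of $x^0,x^+,x^-$, and a small $q_0>0$. We choose them so that, for $v$ in their closures and $|q|\le q_0$, the point $x(v,q)$ corresponds to $B\in O$ and has distance less than $\delta$ from $x^0,x^+,x^-$ respectively.

Put $G_t(\rho)=\exp(\rho\cdot x^0+t\delta|\rho|)$. By~\eqref{eq:growth}, for every $\rho\ge0$,
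\begin{equation}\label{eq:G}
\begin{aligned}
F_\rho(x(v,q))&\ge G_4(\rho)&&\text{for $|q|\le q_0$ and all $v$ in one of the balls }U^\pm,\\
|F_\rho(z)|&\le CG_2(\rho)&&\text{on any fixed bounded subset of }\{\re z\le x^0+\delta\one\}.
\end{aligned}
\end{equation}

A \emph{displacement} is a bounded measurable real function $h$ on $U\cup U^+\cup U^-$. In integrals against $h\,dv$, functions of $x$ are evaluated at $x(v,0)$. Define
\[
\Phi_h(\rho)=\int hF_\rho\,dv,\qquad
\beta(h)=\Big(\gamma\int h\,\mu_i(x_i)\,dv\Big)_{i\le3},\qquad
\omega(\rho)=\min\{1,|\rho|,|\rho-\one|^2\}.
\]
Call $h$ \emph{balanced} if $\int h\,dv=0$ and $\int h\kappa_i(x_i)\,dv=0$ for all $i$. In that case $\Phi_h(0)=\Phi_h(\one)=0$ and $\nabla\Phi_h(\one)=0$.

\begin{lem}\label{lem:disp}
There are balanced displacements $h_1,h_2,h_3$ such that $h_1$ is a positive constant on $U^\pm$, $h_2=h_3=0$ on $U^\pm$, the matrix $\beta$ with columns $\beta(h_k)$ is invertible, and
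\begin{equation}\label{eq:cert}
\Phi_{h_1}-2|\Phi_{h_2}|-2|\Phi_{h_3}|\ge c\,\omega\quad\text{on }[0,\infty)^K .
\end{equation}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:peak} to each $f_i$ at $x_i^0$, obtaining $D_i$, $\nu_{ik}$ and $z_{ik}$. Let $z^{ik}$ be $x^0$ with coordinate $i$ replaced by $z_{ik}$, and set
\[
L^0(\varphi)=\sum_i\Big[\varphi(x^0)-\re\sum_k\nu_{ik}\varphi(z^{ik})\Big],\qquad
\Phi^0(\rho)=L^0(F_\rho)=\sum_iD_i(\rho_i)\prod_{j\ne i}f_j(\rho_jx_j^0).
\]
Then $\Phi^0\ge\sum_iD_i(\rho_i)$. The zeros of $\Phi^0$ in the orthant are the vertices $\{0,1\}^K$, and $\nabla\Phi^0(\one)=0$.

By Lemma~\ref{lem:indep} there is a balanced $g$ with $g=1$ on $U^\pm$ and $\int gf_I\,dv=1$ for all nonempty proper $I$. We claim that for small $t>0$,
\begin{equation}\label{eq:strict}
\Phi^0+t\Phi_g\ge c_t\,\omega G_2\quad\text{with }c_t>0 .
\end{equation}
We check this on regions that do not depend on $t$.
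\begin{itemize}
\item For large $|\rho|$, \eqref{eq:G} gives $\Phi_g\ge cG_4-CG_2\ge G_2$.
\item At the vertices other than $0$ and $\one$ we have $\Phi_g=1$, so $\Phi_g\ge1/2$ near them.
\item Near $\one$ we have $\Phi^0\ge c|\rho-\one|^2$ and $|\Phi_g|\le C|\rho-\one|^2$.
\item If $a_i=1$, then \eqref{eq:contig} gives $x_i=\kappa_i-m_i+m_i/f_i$. On $\Sigma$ we have $1/f_i=f_I/\gamma$, with $I$ the complement of $\{i\}$, so $\partial_i\Phi_g(0)=f_i'(0)m_i/\gamma>0$. Hence near $0$,
\[
\Phi^0\ge c\sum_{a_i>1}\rho_i,\qquad \Phi_g\ge c\sum_{a_i=1}\rho_i-C\sum_{a_i>1}\rho_i .
\]
\item On the remaining compact set, $\Phi^0\ge c$.
\end{itemize}
This proves~\eqref{eq:strict}. Fix such a $t$.

We now replace $L^0$ by a displacement. Let $\Omega$ be the intersection of $\{\re z<x^0+\delta\one\}$ with an open ball centered at $0$. Take the ball large enough that $\Omega$ contains $x(\bar U,0)$ and the paths of Lemma~\ref{lem:path} leading to all the $z^{ik}$. Let $\mathcal A$ be the real Hilbert space of square-integrable holomorphic functions on $\Omega$ satisfying $\varphi(\bar z)=\overline{\varphi(z)}$. Then $L^0$ is a continuous functional on $\mathcal A$. So is $L_h(\varphi)=\int h\varphi\,dv$, for $h$ vanishing off $U$.

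Suppose that all these $L_h$ annihilate $\varphi$. Then $\varphi(x(v,0))=0$ for real $v\in U$, so $\varphi$ vanishes on $\mathcal V$ near $x^0$. By the identity theorem along the paths, $\varphi(z^{ik})=0$ for all $i,k$. Thus $L^0(\varphi)=0$. It follows that $L^0$ is a norm limit of functionals $L_h$. Along an approximating sequence, $\int h\,dv\to\Phi^0(0)=0$ and $\gamma\int h\kappa_i\,dv\to\partial_i\Phi^0(\one)=0$. By Lemma~\ref{lem:indep}, we can make the approximants balanced by subtracting vanishing multiples of $K+1$ fixed functions on $U$.

Let $L$ be any continuous functional for which $L(F_\rho)$ vanishes at $0$ and vanishes with its gradient at $\one$. The map $\rho\mapsto F_\rho\in\mathcal A$ is smooth, so Taylor's formula and~\eqref{eq:G} give
\begin{equation}\label{eq:norm}
|L(F_\rho)|\le C\|L\|\,\omega(\rho)G_2(\rho).
\end{equation}
Apply this to $L_h-L^0$. For a sufficiently good balanced approximant $h$, the displacement $h_1=h+tg$ satisfies $\Phi_{h_1}\ge c\,\omega G_2$.

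Finally, by Lemma~\ref{lem:indep}, $\beta(\cdot)$ maps the balanced displacements vanishing off $U$ onto $\mathbb R^3$. Adding a small one to $h_1$ if necessary, we have $\beta(h_1)\ne0$. Choose two more, $h_2$ and $h_3$, so that $\beta$ is invertible. By~\eqref{eq:norm}, scaling them down gives~\eqref{eq:cert}.
\end{proof}

\subsection{The dominating detector}

This step uses a slowly varying vector field with positive divergence, in the tradition of Stein~\cite{Stein} and Brown~\cite{Brown}. For $y\in\mathbb R^3$ put $\langle y\rangle=(1+\|y\|^2)^{1/2}$ and
\[
J(y)=\Big(\frac2{\langle y\rangle}+\frac{y_1}{\langle y\rangle^2},\ \frac{2y_2}{\langle y\rangle^2},\ \frac{2y_3}{\langle y\rangle^2}\Big).
\]
Then $J_1\ge\langle y\rangle^{-1}$ and $|J_2|,|J_3|\le2\langle y\rangle^{-1}$. The derivatives of $J$ of order $r$ are $O(\langle y\rangle^{-1-r})$. With $s=y_1/\langle y\rangle$ and $t=(y_2^2+y_3^2)/\langle y\rangle^2\le1-s^2$,
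\begin{equation}\label{eq:div}
\langle y\rangle^2\operatorname{div}J=5-2s-2s^2-4t\ge1-2s+2s^2\ge\tfrac12 .
\end{equation}
We also use the elementary bounds
\begin{equation}\label{eq:peetre}
(1+\|y'\|)^{-1}\le\langle y+y'\rangle/\langle y\rangle\le1+\|y'\|.
\end{equation}

Let $Y=(\log T_1,\log T_2,\log T_3)$. For $\epsilon\in(0,1)$ put
\[
\eta(v,Y)=\epsilon^2\sum_{k=1}^3J_k(\epsilon\beta^{-1}Y)\,h_k(v),
\]
and take $\epsilon$ small enough that $|\eta|<q_0$. Define $\psi=1\{q>-\eta(v,Y)\}$ when $v\in U\cup U^+\cup U^-$ and $|q|<q_0$. Elsewhere let $\psi=\phi^*$.

Write $Y=\vartheta+W$ with $\vartheta_i=\log\sigma_i^2$. By~\eqref{eq:law}, $\E\psi-\E\phi^*=e^{-|\lambda|}\Delta$, where
\begin{gather*}
\Delta=\iint\int_{-\eta(v,\vartheta+w)}^0\mathcal K_\rho(x(v,q),w)\,dq\,dw\,dv,\\
\mathcal K_\rho(x,w)=\prod_{i\le3}\frac{e^{a_iw_i-e^{w_i}}}{\Gamma(a_i)}\,{}_0F_1(b_i;\rho_ix_ie^{w_i})\prod_{i>3}f_i(\rho_ix_i).
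\end{gather*}
The inner integral is signed. We have $\int\mathcal K_\rho\,dw=F_\rho(x)$ and $\int w_i\mathcal K_\rho\,dw=F_\rho(x)\mu_i(\rho_ix_i)$. Since $\mathcal K_0$ does not depend on $x$ and $\int\eta\,dv=0$, we get $\Delta=0$ at $\rho=0$. Thus $\psi$ has false alarm probability exactly $\alpha$ for every $\sigma$.

Put $y=\epsilon\beta^{-1}\vartheta$. The constants below do not depend on $\epsilon$ or $\vartheta$.

\emph{Large $\rho$.} On $U^\pm$ we have $\eta\ge c\epsilon^2/\langle y+\epsilon\beta^{-1}w\rangle$. On $U$ we have $|\eta|\le C\epsilon^2/\langle y+\epsilon\beta^{-1}w\rangle$. By~\eqref{eq:G}, \eqref{eq:peetre}, the last bound in~\eqref{eq:kmu} and Jensen's inequality,
\[
\Delta\ge\frac{\epsilon^2}{\langle y\rangle}\Big[\frac{c\,G_4(\rho)}{1+|\rho|}-C(1+|\rho|)G_2(\rho)\Big].
\]
There is an $r_1>K+1$ such that the bracket is at least $|\rho|$ whenever $|\rho|\ge r_1$.

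\emph{Bounded $\rho$.} Let $|\rho|\le r_1$. The kernel $\mathcal K_\rho$ and its derivatives in $(x,\rho)$ up to order two are bounded by one function of $w$ that has all moments. Replacing $x(v,q)$ by $x(v,0)$ therefore changes $\Delta$ by $O(\epsilon^4\langle y\rangle^{-2})$. By~\eqref{eq:peetre}, with $J'$ the Jacobian matrix,
\[
J(y+\epsilon\beta^{-1}w)=J(y)+\epsilon J'(y)\beta^{-1}w+O\big(\epsilon^2\langle y\rangle^{-3}(1+\|w\|)^5\big).
\]
Consequently
\begin{equation}\label{eq:expand}
\frac{\Delta}{\epsilon^{2}}=\sum_kJ_k(y)\Phi_{h_k}(\rho)+\frac{\epsilon\,\mathcal E}{\langle y\rangle^2},\qquad
\mathcal E=\langle y\rangle^2\operatorname{tr}\big(J'(y)\beta^{-1}\beta_\rho\big)+O(\epsilon),
\end{equation}
where $(\beta_\rho)_{ik}=\int h_kF_\rho\,\mu_i(\rho_ix_i)\,dv$. By~\eqref{eq:cert}, the sum in~\eqref{eq:expand} is at least $c\,\omega(\rho)/\langle y\rangle$. Since $\beta_\one=\beta$, \eqref{eq:div} gives
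\[
\mathcal E\ge\tfrac12-C|\rho-\one|-C\epsilon .
\]
We also have $|\mathcal E|\le C|\rho|$. To see this, replace $\mathcal K_\rho$ by $\mathcal K_\rho-\mathcal K_0$. This changes neither $\Delta$ nor the $\Phi_{h_k}$, and it supplies a factor $|\rho|$ in the bounds on the kernel and its $x$-gradient.

For small $\epsilon$ we thus have $\mathcal E\ge1/4$ on a fixed neighborhood of $\one$. On the rest of $\{|\rho|\le r_1\}$ we have $\omega\ge c|\rho|$, so the right side of the first equation in~\eqref{eq:expand} is at least $(c-C\epsilon)|\rho|/\langle y\rangle$.

Fix a small $\epsilon$. Combining the cases gives $\Delta\ge c\epsilon^3|\rho|\langle y\rangle^{-2}$ for all $\rho\ge0$ and all $\vartheta$. This implies~\eqref{eq:gain}.\qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

All laws in the model are mutually absolutely continuous, so the theorem is immediate if $\phi=0$ or $\phi=1$ almost everywhere. We exclude these cases.

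\emph{Step 1: the form of $\phi$.} This is the usual limit-of-Bayes argument; compare~\cite{MP,Marden}. Take increasing finite sets of SNRs that contain $0$ and have dense union. By the complete class theorem for finite parameter sets, some invariant Bayes test $\phi_n$ for the $n$th set is as good as $\phi$ on that set. By continuity, every weak$^*$ limit point of $(\phi_n)$ is as good as $\phi$, and so it has the same power function. The power function of an invariant test determines all moments of $\phi\,dP_0$. Hence $\phi_n\to\phi$ in the weak$^*$ sense.

For large $n$ the test $\phi_n$ is neither $0$ nor $1$. It can then be written as
\[
\phi_n=1\{M_n>1\},\qquad M_n=\int(F_\lambda-1)\,\pi_n(d\lambda),
\]
with $\pi_n$ a finitely supported positive measure. Each $M_n$ is a power series with nonnegative coefficients and no constant term. Pass to a subsequence along which every coefficient, and the value at every rational point of $(0,1)^K$, converges in $[0,\infty]$.

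Let $\mathcal D$ be the set of points of $(0,1)^K$ lying strictly below a rational point with finite limit. On $\mathcal D$, dominated convergence gives $M_n\to M=\sum_{j\ne0}c_jB^j<\infty$. Off $\bar{\mathcal D}$ we have $M_n\to\infty$. The boundary of the lower set $\mathcal D$ is null. So is $\{M=1\}$, which meets each ray from $0$ at most once. Thus, almost everywhere, $\phi=0$ on $A=\{B\in\mathcal D:M(B)<1\}$ and $\phi=1$ off $A$.

\emph{Step 2: averaging.} Let $\psi$ be as good as $\phi$. We use Appendix~\ref{app:avg} with all $s_i=s\in(0,1/2]$. Set
\[
k_s(B)=\int|h(B,T)|\prod_iT_i^{s-1}e^{-T_i}\,dT,
\]
and define $k_0\in[0,\infty]$ by the same formula. Then $h_s=k_s$ on $A$ and $h_s=-k_s$ off $A$. Moreover,
\begin{equation}\label{eq:k}
k_s\le\Gamma(s)^K\le s^{-2},\qquad k_s\le k_0+1,\qquad \liminf_{s\to0}k_s\ge k_0 .
\end{equation}
The first bound uses $K\le2$. The second follows by splitting the integral at $\prod_iT_i=1$, and the third is Fatou's lemma.

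For a power series, let the superscript $(s)$ denote multiplication of the coefficient of $B^j$ by $w_j=\prod_i(a_i-s)_{j_i}/(a_i)_{j_i}$. This agrees with the notation $F_\lambda^{(s)}$. Since $a_i\ge1$, $1-t\ge e^{-2t}$ on $[0,1/2]$, and $\sum_{l\le n}1/l\le2\sqrt n$, we have
\begin{equation}\label{eq:w}
\max\big\{(1-s)^{|j|},\,e^{-8s\sqrt{|j|}}\big\}\le w_j\le1 .
\end{equation}
For $0<t<1$, \eqref{eq:ks} gives $\int h_s(B)\,[M_n^{(s)}(tB)-1]\,dP_0\ge0$. Hence
\[
\int_{A^c}k_s\,[M_n^{(s)}(tB)-1]\,dP_0\le\int_Ak_s\,[M_n(tB)-1]\,dP_0 .
\]
The compact set $t\bar A$ is covered by finitely many boxes lying strictly below rational points with finite limit. So bounded convergence applies on the right as $n\to\infty$, and Fatou's lemma applies on the left.

By~\eqref{eq:w}, $M_n^{(s)}(tB)\to\infty$ if $(1-s)tB\notin\bar{\mathcal D}$. Thus $h=0$ almost everywhere for such $B$. As $s$ and $t$ are arbitrary, $h=0$ almost everywhere off $\mathcal D$. Letting $n\to\infty$ and then $t\uparrow1$, we obtain
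\begin{equation}\label{eq:basic}
\int_Ak_s(1-M)\,dP_0+\int_{\mathcal D\setminus A}k_s(M^{(s)}-1)\,dP_0\le0 .
\end{equation}

\emph{Step 3: the boundary layer.} For $B\in\mathcal D\setminus A$ let $t_B\in(0,1]$ solve $M(t_BB)=1$. The numbers $c_j(t_BB)^j$ form a probability distribution. Let $n_B\in[1,\infty)$ be the mean of $|j|$ under it, and note that $n_B$ is constant along rays. By~\eqref{eq:w} and Jensen's inequality,
\[
M^{(s)}(B)-1\ge\log M^{(s)}(B)\ge n_B\log(1/t_B)-8s\sqrt{n_B}.
\]
On $\mathcal D\setminus A$ define $\delta(B)=\frac18\sqrt{n_B}\log(1/t_B)$ and $d\nu=8\sqrt{n_B}\,dP_0$. Then~\eqref{eq:basic} implies
\begin{equation}\label{eq:layer}
\int_Ak_s(1-M)\,dP_0+\int k_s(\delta-s)_+\,d\nu\le s\int_{\delta<s}k_s\,d\nu .
\end{equation}

Write $B=ru$ with $r=|B|\le2$. Since $m_i\ge1$, we have $dP_0\le C\prod_iB_i^{b_i-1}dB\le C\,r^{-1}dr\,\varpi(du)$ for a finite measure $\varpi$. On each ray, the set $\{\delta\le\epsilon\}$ has length at most $8\epsilon/\sqrt{n_B}$ in the variable $\log r$. Therefore
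\[
\nu(\delta\le\epsilon)\le C\epsilon\qquad(\epsilon>0).
\]
Together with~\eqref{eq:k}, this shows that the right side of~\eqref{eq:layer} is bounded. By Fatou's lemma, $\int k_0\delta\,d\nu<\infty$.

Now split the right side of~\eqref{eq:layer} at $\delta=\epsilon s$, where $0<\epsilon<1$. By~\eqref{eq:k} it is at most
\[
C\epsilon+\epsilon^{-1}\int_{\delta<s}(k_0+1)\,\delta\,d\nu .
\]
The last integral tends to zero with $s$. As $\epsilon$ is arbitrary, the right side of~\eqref{eq:layer} tends to zero. A second use of Fatou's lemma gives
\[
\int_Ak_0(1-M)\,dP_0+\int k_0\delta\,d\nu=0 .
\]
Hence $k_0=0$ almost everywhere on $\mathcal D$. So $h=0$, and therefore $\psi=\phi$, almost everywhere.\qed

\end{document}
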